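# Hardness of Depth Reduction for Integral ReLU Neural Networks via Volume Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that it is $\oplus\mathsf P$-hard to decide whether a ReLU network with integer weights has a shallower equivalent with integer weights and arbitrary width. The problem therefore lies outside the polynomial hierarchy unless that hierarchy collapses. For a target of $k\ge2$ hidden layers, the answer is always yes with fewer than $2^k$ inputs. With exactly $2^k$ inputs, the problem is complete for $\mathsf{coNP}^{\oplus\mathsf P}$, and for $\oplus\mathsf P$ if the network has no biases. The proof rests on an exact criterion in this dimension: $k$ hidden layers suffice if and only if certain volumes of lattice polytopes have even sum. Necessity was known, and we obtain sufficiency by flipping vertices of lattice simplices.

## 1 Introduction

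One hidden layer is enough to approximate any continuous function on a compact set. It is a more delicate matter whether a deep network can be replaced by a shallow one that computes *exactly* the same function. Arora et al. (2018) showed that every ReLU network with $n$ inputs has an equivalent with $\lceil\log_2(n+1)\rceil$ hidden layers. Hertrich et al. (2021) then began a systematic study of the functions that a given depth can represent when the width is unrestricted.

The answer depends on the number format. With rational or real weights, two hidden layers always suffice (Brunck et al., 2026). With integer weights, as in quantized networks, the hierarchy is infinite: $k$ hidden layers cannot compute the maximum of $2^k+1$ numbers (Haase et al., 2023). So some integral networks can be made shallower and others cannot, and one would like to tell them apart.

Write $\mathrm{ReLU}^{\mathbb Z}_n(k)$ for the functions on $\mathbb R^n$ computed with $k$ hidden layers, integer weights and real biases. We study the following problem.

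> **Depth Reduction.** Given an integral ReLU network computing $f\colon\mathbb R^n\to\mathbb R$ and a number $k\ge2$, decide whether $f\in\mathrm{ReLU}^{\mathbb Z}_n(k)$.

Neither the width nor the weights of the shallower network are bounded, so exhaustive search does not give an algorithm. The known lower-bound techniques provide only necessary conditions. As far as we know, there was no hardness result for this problem, and no decision procedure for any pair $(n,k)$ for which both answers occur.

### 1.1 Our Results

We locate the input dimension at which the problem becomes hard and determine its complexity there. Recall that $\oplus\mathsf P$ is the class of problems that reduce to deciding whether a Boolean formula has an even number of satisfying assignments.

**Theorem 1.** *Fix $k\ge2$ and $n\ge1$.*

1. *If $n<2^k$, every instance of Depth Reduction is a yes-instance.*
2. *If $n=2^k$, Depth Reduction is $\mathsf{coNP}^{\oplus\mathsf P}$-complete. For networks without biases it is $\oplus\mathsf P$-complete.*
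3. *If $n>2^k$, both hardness statements remain true.*

Part 1 is the known logarithmic upper bound, included for comparison. Toda's theorem gives the following consequence of part 2.

**Corollary 2.** *Unless the polynomial hierarchy collapses, it does not contain Depth Reduction, even for four inputs, no biases and $k=2$.*

By contrast, equivalence of two given networks is in $\mathsf{coNP}$. Hence the problem falls into $\Sigma_2^{\mathsf p}$ once the description length of the shallower network is bounded in unary.

The networks behind Theorem 1 are deep. If the dimension may grow, it is already hard to remove one layer from a ternary network.

**Theorem 3.** *Depth Reduction is $\oplus\mathsf P$-complete when $k$ is part of the input and the given network has $2^k$ inputs, $k+1$ hidden layers, no biases, and weights in $\{-1,0,1\}$.*

Both theorems come from a characterization. A bias-free integral network computes a difference $h_P-h_Q$ of support functions of lattice polytopes. In dimension $2^k$, the sum of the normalized volumes of $P$ and $Q$ modulo two depends only on this function. We call it the *parity* of the function.

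**Theorem 4.** *Let $k\ge2$ and $n=2^k$, and let $f\colon\mathbb R^n\to\mathbb R$ be computed by an integral network of any depth.*

1. *If the network has no biases, then $f\in\mathrm{ReLU}^{\mathbb Z}_n(k)$ if and only if $f$ has parity zero.*
2. *In general, $f\in\mathrm{ReLU}^{\mathbb Z}_n(k)$ if and only if, at every point, the directional derivative of $f$ has parity zero.*

The "only if" directions follow from Haase et al. (2023). The converse directions are new. Hardness needs both, because a reduction must guarantee a shallower network whenever an exponentially large count is even.

### 1.2 Outline of the Argument

We calculate modulo $\mathrm{ReLU}^{\mathbb Z}_n(k)$. The first step is a local move on lattice simplices, which replaces a vertex $a$ by $b+c-a$, where $b$ and $c$ are two other vertices. These four points form a parallelogram, whose support function needs only one hidden layer. As a result, the move merely changes the sign of the support function of the simplex (Lemma 12).

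Two such moves make a shear, and shears connect all unimodular simplices. After subdividing, the class of any lattice polytope depends only on its volume modulo two (Proposition 11). This yields Theorem 4.

For the upper bounds, we express the parity as a count of lattice points in polytopes with efficient membership tests. For hardness, we turn a formula into a small network whose function is a sum of terms of parity one, with one term for each satisfying assignment.

### 1.3 Beyond the Critical Dimension

For $n>2^k$ we prove hardness only, and we do not know whether the problem is decidable. Other primes matter there. For example, the lower bound of Averkov et al. (2025) for binary fractions implies that $2\max\{0,x_1,\dots,x_{3^k}\}$ needs more than $k$ integral hidden layers.

For $n=2^k$, our results are unchanged if the shallower network may use weights in $\mathbb Z[1/N]$ for an odd $N$. One replaces Theorem 9 below by its extension to these rings, also due to Averkov et al. (2025). For even $N$ the answer in this dimension is always yes, since $2f$ satisfies the criterion of Theorem 4. We leave the complexity for even $N$ in higher dimensions open.

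### 1.4 Further Relations to Previous Work

The closest earlier construction is that of Bakaev et al. (2026), who compute the maximum of five numbers with two hidden layers. Their identity shows that twice this maximum has an integral two-hidden-layer network, which is a special case of Theorem 4. We take from them the use of subdivisions and of convex hulls with parallelograms to save depth. The reduction to unimodular simplices follows Betke and Kneser (1985). The correspondence between networks and polytopes goes back to Zhang et al. (2018).

On the algorithmic side, verification of ReLU networks is $\mathsf{NP}$-complete (Katz et al., 2017), and minimizing the number of neurons in two hidden layers is $\mathsf{NP}$-hard (Lee, 2026). Boolean formula minimization is $\Sigma_2^{\mathsf p}$-complete under Turing reductions (Buchfuhrer and Umans, 2011). Counting linear regions is $\#\mathsf P$-hard (Stargalla et al., 2025), but there the counting is part of the question. Our encoding of formulas by minima and maxima is standard, as is folding the input to create exponentially many regions (Telgarsky, 2016).

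## 2 Preliminaries

We write $\sigma(t)=\max\{0,t\}$ and denote the standard basis of $\mathbb R^n$ by $e_1,\dots,e_n$.

### 2.1 ReLU Neural Networks

A network with $k$ hidden layers computes $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1$, where the $T_i$ are affine and $\sigma$ acts coordinatewise. It is *integral* if the linear parts of the $T_i$ are integer matrices, and *bias-free* if their constant parts vanish. A network given as input has one output and rational biases, and all its numbers are written in binary.

The class $\mathrm{ReLU}^{\mathbb Z}_n(k)$ is closed under integer linear combinations and under translations of the input. We have
$$t=\sigma(t)-\sigma(-t),\qquad \max\{p,q\}=\sigma(q-p)+\sigma(p)-\sigma(-p).\tag{1}$$
Hence the classes increase with $k$, and a maximum or minimum of at most $2^j$ functions costs $j$ additional layers.

The *local function* of $f$ at $z$ is the directional derivative
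$$f_z(y)=\lim_{t\downarrow0}\frac{f(z+ty)-f(z)}{t}.$$
The *pattern* of a network at $z$ records whether each pre-activation is positive, zero or negative.

**Lemma 5.** *If an integral network with $k$ hidden layers computes $f$, then a bias-free integral network with $k$ hidden layers computes $f_z$. The second network can be built in polynomial time from the first and its pattern at $z$.*

*Proof.* For a pre-activation $p$, the function $(\sigma\circ p)_z$ equals $p_z$, $\sigma(p_z)$ or $0$, according as $p(z)$ is positive, zero or negative. Delete all biases and make these replacements, using (1) for the identity. ∎

### 2.2 Lattice Polytopes & Normalized Volume

A *lattice polytope* is the convex hull of a nonempty finite subset of $\mathbb Z^n$. Its *support function* is $h_P(x)=\max_{p\in P}\langle p,x\rangle$. The function $h_P$ determines $P$, and
$$h_{P+Q}=h_P+h_Q,\qquad h_{\operatorname{conv}(P\cup Q)}=\max\{h_P,h_Q\}.$$
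Support functions satisfy inclusion–exclusion. This is classical; see, for example, Lemma 2 of Brunck et al. (2026).

**Lemma 6.** *If a polytope $P$ is the union of polytopes $P_1,\dots,P_m$, then, with $h_\emptyset=0$,*
$$h_P=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{|I|+1}\,h_{\bigcap_{i\in I}P_i}.$$

The *normalized volume* $\operatorname{Vol}(P)$ is $n!$ times the $n$-dimensional volume. For a lattice polytope it is an integer, and in our convention it is zero if $\dim P<n$. A lattice simplex of normalized volume one is *unimodular*. The standard example is $\Delta=\operatorname{conv}\{0,e_1,\dots,e_n\}$, for which $h_\Delta=\max\{0,x_1,\dots,x_n\}$.

The next lemma is proved in the appendix.

**Lemma 7.** *Let $n=2^k$ and let $P,Q\subset\mathbb R^n$ be lattice polytopes. Then, modulo two,*
$$\operatorname{Vol}(P+Q)=\operatorname{Vol}(P)+\operatorname{Vol}(Q)\qquad\text{and}\qquad\operatorname{Vol}(P)=1+|nP\cap\mathbb Z^n|.$$

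### 2.3 The Parity of a Network

Let $\mathcal H_n$ be the group of functions $h_P-h_Q$ with lattice polytopes $P,Q\subset\mathbb R^n$.

**Lemma 8.** *Every bias-free integral network computes a function $h_P-h_Q\in\mathcal H_n$. The polytopes can be chosen so that, given the network, one can compute a bound on their coordinates and test rational points for membership in polynomial time.*

The proof is in the appendix. For $n=2^k$, define
$$\operatorname{par}(h_P-h_Q)=\operatorname{Vol}(P)+\operatorname{Vol}(Q)\bmod2.$$
If $h_P-h_Q=h_{P'}-h_{Q'}$, then $P+Q'=P'+Q$. By Lemma 7, $\operatorname{par}\colon\mathcal H_n\to\mathbb Z/2$ is therefore a well-defined homomorphism. It is invariant under substitutions $x\mapsto Ux$ with $U\in\mathrm{GL}_n(\mathbb Z)$, since $h_P(Ux)=h_{U^\top P}(x)$.

We use the following lower bound. By Lemma 5, applied at the origin, it does not matter which biases are allowed.

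**Theorem 9** (Haase et al., 2023). *If $n=2^k$, then $h_\Delta\notin\mathrm{ReLU}^{\mathbb Z}_n(k)$.*

To handle biases, we need a version of a result of Wang and Sun (2005). The appendix contains a proof.

**Lemma 10.** *Every function computed by an integral network is an integer combination of maxima of affine functions, where the gradients within each maximum are integral and affinely independent.*

### 2.4 Parity Classes

A language is in $\oplus\mathsf P$ if membership is determined by the parity of the number of accepting paths of a nondeterministic polynomial-time machine. We have $\mathsf P^{\oplus\mathsf P}=\oplus\mathsf P$ (Papadimitriou and Zachos, 1983). Thus $\mathsf{coNP}^{\oplus\mathsf P}$ is obtained from $\oplus\mathsf P$ by one polynomially bounded universal quantifier.

The usual translation of circuits into 3-CNF formulas preserves the number of solutions. It gives the following complete problems under polynomial-time many-one reductions.

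- **Even-SAT**, for $\oplus\mathsf P$: does a 3-CNF formula $\varphi(s)$ have an even number of satisfying assignments?
- **∀Even-SAT**, for $\mathsf{coNP}^{\oplus\mathsf P}$: given a 3-CNF formula $\varphi(u,s)$, is the number of satisfying $s$ even for every $u$?

Truth values are $\pm1$, and each clause has one to three literals on distinct variables.

## 3 Flipping and Subdividing Lattice Simplices

Throughout this section, $k\ge2$ and $n=2^k$. We write $f\equiv g$ if $f-g\in\mathrm{ReLU}^{\mathbb Z}_n(k)$. In particular, a maximum of at most $n$ affine functions with integral gradients is $\equiv0$. Our goal is the following statement.

**Proposition 11.** *We have $2h_\Delta\equiv0$, and $h_P\equiv\operatorname{Vol}(P)\,h_\Delta$ for every lattice polytope $P\subset\mathbb R^n$.*

### 3.1 Unimodular Simplices

Let $a,b,c$ be distinct vertices of a unimodular simplex. *Flipping $a$ across $b$ and $c$* means replacing $a$ by $a'=b+c-a$. The result is again unimodular.

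**Lemma 12.** *If $S'$ arises from $S$ by a flip, then $h_{S'}\equiv-h_S$.*

*Proof.* Identify each vertex $v$ with the linear function $\langle v,\cdot\rangle$. Let $r_1,\dots,r_{n-2}$ be the remaining vertices, and put $M=\max\{b,c,r_1,\dots,r_{n-2}\}$. Pointwise, $\min\{a,a'\}\le(b+c)/2\le M$. Hence
$$h_S+h_{S'}=\max\{a,M\}+\max\{a',M\}=\max\{a,a',M\}+M.$$
The maximum $M$ has $n$ arguments, so $M\equiv0$. Next,
$$\max\{a,a',b,c\}=a+\sigma(b-a)+\sigma(c-a)$$
needs only one hidden layer. Grouping the $r_i$ in pairs writes $\max\{a,a',M\}$ as a maximum of $1+(n-2)/2=2^{k-1}$ functions in $\mathrm{ReLU}^{\mathbb Z}_n(1)$. It is therefore $\equiv0$ as well. ∎

**Lemma 13.** *Every unimodular simplex $S$ satisfies $h_S\equiv h_\Delta$.*

*Proof.* Let $a,b,u$ be distinct vertices. Since $n\ge4$, there is a fourth vertex $c$. Flip $a$ across $b$ and $c$, and then flip the new vertex across $u$ and $c$. The net effect is the *shear*
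$$a\longmapsto a+u-b.$$
By Lemma 12, a shear preserves the class of $h_S$.

Suppose two unimodular simplices share a vertex $v_0$. Their matrices of edge vectors $v_i-v_0$ lie in $\mathrm{GL}_n(\mathbb Z)$, and we can order the vertices so that the determinants agree. Elementary matrices generate $\mathrm{SL}_n(\mathbb Z)$, so one simplex is reached from the other by steps $v_i\mapsto v_i\pm(v_j-v_0)$. These steps are shears. Thus unimodular simplices with a common vertex have the same class.

For $p\in\mathbb Z^n$, the simplices $p+\Delta$ and $p+e_i+\Delta$ share a vertex. So all lattice translates of $\Delta$ have the same class. Finally, $S$ shares a vertex with one of these translates. ∎

### 3.2 General Lattice Polytopes

*Proof of Proposition 11.* Applying both lemmas to a flip of $\Delta$ gives $h_\Delta\equiv-h_\Delta$, which is the first claim.

Now triangulate $P$ by lattice simplices and apply Lemma 6 to the maximal ones. Every simplex of dimension less than $n$ has at most $n$ vertices, so its support function is $\equiv0$. Therefore
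$$h_P\equiv\sum_S h_S,\tag{2}$$
where $S$ runs over the $n$-dimensional simplices of the triangulation. Volumes add in the same way. It remains to treat an $n$-dimensional lattice simplex $S=\operatorname{conv}\{v_0,\dots,v_n\}$. We use induction on $V=\operatorname{Vol}(S)$. Lemma 13 covers $V=1$.

If $V>1$, the edge vectors generate a proper sublattice of $\mathbb Z^n$. So some lattice point has barycentric coordinates that are not all integers. Their fractional parts sum to a positive integer $d$, which is smaller than the number of nonzero fractional parts. Subtract one from $d-1$ of these nonzero parts. We obtain numbers $\lambda_i$ with
$$|\lambda_i|<1,\qquad\sum_i\lambda_i=1,\qquad w:=\sum_i\lambda_iv_i\in\mathbb Z^n.$$
The last property holds because each $\lambda_i$ differs from the original coordinate by an integer.

Let $S_i$ arise from $S$ by replacing $v_i$ with $w$. Then $\operatorname{Vol}(S_i)=|\lambda_i|V<V$. Up to scaling, $w-\sum_i\lambda_iv_i=0$ is the only affine dependence among our $n+2$ points. In this situation, the simplices that omit one point with positive coefficient triangulate the convex hull. So do those that omit one point with negative coefficient (De Loera et al., 2010, Section 2.4). Applying (2) to both triangulations gives
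$$h_S+\sum_{\lambda_i<0}h_{S_i}\equiv\sum_{\lambda_i>0}h_{S_i}.$$
By induction, $h_S\equiv\sum_i(\lambda_iV)\,h_\Delta=V h_\Delta$. ∎

*Proof of Theorem 4.* By Proposition 11, every $f\in\mathcal H_n$ satisfies $f\equiv\operatorname{par}(f)\,h_\Delta$. Together with Theorem 9, this shows
$$f\equiv0\iff\operatorname{par}(f)=0\qquad(f\in\mathcal H_n).\tag{3}$$
Part 1 follows from Lemma 8.

For part 2, first suppose $f\equiv0$. By Lemmas 5 and 8, every $f_z$ lies in $\mathcal H_n$ and is $\equiv0$. By (3), it has parity zero.

Conversely, suppose all $f_z$ have parity zero, and decompose $f$ as in Lemma 10. Maxima with at most $n$ arguments are $\equiv0$. In a maximum with $n+1$ arguments, the arguments agree at a unique point $z$. This maximum equals $h_S(x-z)$ plus a constant, for an $n$-dimensional lattice simplex $S$. Grouping terms by $z$ gives
$$f(x)=g(x)+\sum_{z\in Z}g^{(z)}(x-z).$$
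Here $Z$ is finite, $g\equiv0$, and each $g^{(z)}$ is an integer combination of support functions of $n$-dimensional lattice simplices.

Take local functions at some $z\in Z$. The function $g_z$ has parity zero by the direction already proved. For $z'\ne z$, the local function of $h_S(x-z')$ is the support function of a proper face of $S$, so it also has parity zero. Hence $\operatorname{par}(g^{(z)})=\operatorname{par}(f_z)=0$. By (3), every $g^{(z)}$ is $\equiv0$, and so is $f$. ∎

## 4 Using Parity to Prove Completeness

We now turn the criterion into matching upper and lower bounds. Until the final proofs, we keep $k\ge2$ and $n=2^k$.

### 4.1 Counting Lattice Points

**Proposition 14.** *On instances with $n=2^k$, Depth Reduction is in $\mathsf{coNP}^{\oplus\mathsf P}$. For bias-free networks it is in $\oplus\mathsf P$. Both statements hold with $k$ as part of the input.*

*Proof.* For a bias-free network, take $P$ and $Q$ from Lemma 8. By Lemma 7,
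$$\operatorname{par}(f)=|nP\cap\mathbb Z^n|+|nQ\cap\mathbb Z^n|\bmod2.$$
A nondeterministic machine chooses one of $nP$ and $nQ$, guesses an integer point in a bounding box, and accepts if the point lies in the chosen polytope. Its number of accepting paths is the displayed sum. Now apply Theorem 4(1).

With biases, Theorem 4(2) says that the answer is no exactly when some $f_z$ has parity one. Guess the pattern at $z$. Once the pattern is fixed, all pre-activations are affine functions of $z$ with coefficients of polynomial bit length. Linear programming therefore decides whether the pattern occurs. Lemma 5 provides a network for $f_z$, and one query to $\oplus\mathsf P$ gives its parity. So the no-instances are in $\mathsf{NP}^{\oplus\mathsf P}$. ∎

### 4.2 One Simplex per Satisfying Assignment

Our basic building block is
$$\beta(x)=\sigma(\min\{x_1,\dots,x_n\})=\max\{0,-x_1,\dots,-x_n\}-\max\{-x_1,\dots,-x_n\}.$$
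The two polytopes on the right have normalized volumes one and zero, so $\operatorname{par}(\beta)=1$.

For a 3-CNF formula $\varphi$ in $m$ variables, define $\Phi\colon\mathbb R^m\to\mathbb R$ by reading literals as $\pm y_i$, disjunction as maximum and conjunction as minimum.

**Lemma 15.** *Let $\Gamma,y_1,\dots,y_m$ be real functions with $|y_i|\ge\Gamma$ wherever $\Gamma>0$. Then*
$$\sigma\bigl(\min\{\Gamma,\Phi(y)\}\bigr)=\sum_{s\models\varphi}\sigma(\Gamma)\,\mathbf 1[\operatorname{sign}y=s].$$

*Proof.* Both sides vanish where $\Gamma\le0$. Elsewhere no $y_i$ is zero, so $s=\operatorname{sign}y$ is a truth assignment. If $s$ satisfies $\varphi$, every clause has a literal of value at least $\Gamma$, and both sides equal $\Gamma$. Otherwise some clause has negative value, and both sides vanish. ∎

*Proof of Theorem 3.* Membership is Proposition 14. For hardness, let $\varphi$ be an instance of Even-SAT with $m\ge1$ variables and $r$ clauses. Choose the least $k$ with $2^{k-2}\ge m+r$, so that $m<n\le8(m+r)$. Apply Lemma 15 with $y_i=x_i$ and
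$$\Gamma=\min\{|x_1|,\dots,|x_m|,x_{m+1},\dots,x_n\}.$$
This gives
$$F:=\sigma(\min\{\Gamma,\Phi(y)\})=\sum_{s\models\varphi}\beta(s_1x_1,\dots,s_mx_m,x_{m+1},\dots,x_n).$$
Every summand has parity one. By (3), $F\in\mathrm{ReLU}^{\mathbb Z}_n(k)$ if and only if $\varphi$ has an even number of satisfying assignments.

It remains to build the network. Put
$$A=\min\{|x_1|,\dots,|x_m|,\Phi(y)\},\qquad B=\min\{x_{m+1},\dots,x_n\},\qquad B_0=\min\{0,x_{m+1},\dots,x_n\}.$$
The function $A$ is a minimum of at most $2^{k-2}$ functions that need at most two hidden layers each. The minima $B$ and $B_0$ have at most $2^k$ arguments. So all three need at most $k$ hidden layers, and
$$F=\min\{A,B\}-\min\{A,B_0\}$$
has a bias-free network with $k+1$ hidden layers and polynomial size.

Build this network as a tree, using (1) and $|t|=\sigma(t)+\sigma(-t)$. The two arguments of each binary maximum or minimum are then signed sums of disjoint sets of neurons or inputs. Hence all weights lie in $\{-1,0,1\}$. ∎

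### 4.3 Hardness in Fixed Dimension

In fixed dimension there are too few orthants to represent all assignments. We replace them with the cones produced by the subtractive Euclidean algorithm. Put $(a_0,b_0)=(x_1,x_2)$ and, for $i=1,\dots,m$,
$$y_i=a_{i-1}-b_{i-1},\qquad a_i=\min\{a_{i-1},b_{i-1}\},\qquad b_i=|y_i|.$$
A bias-free integral network of size polynomial in $m$ computes all these values. Define
$$U_+(a,b)=(b,\,a-b),\qquad U_-(a,b)=(a,\,b-a).$$
For $s\in\{\pm1\}^m$, let $U_s=U_{s_m}\cdots U_{s_1}\in\mathrm{GL}_2(\mathbb Z)$.

**Lemma 16.** *We always have $|y_i|\ge\min\{a_m,b_m\}$. Both entries of $U_s(x_1,x_2)$ are positive if and only if $\min\{a_m,b_m\}>0$ and $\operatorname{sign}y=s$. In that case, $(a_m,b_m)=U_s(x_1,x_2)$.*

*Proof.* The sequence $\min\{a_i,b_i\}$ is nonincreasing and $|y_i|=b_i$. This gives the first claim.

If $\operatorname{sign}y=s$, then step $i$ applies $U_{s_i}$, so $(a_m,b_m)=U_s(x_1,x_2)$. Conversely, suppose $U_s(x_1,x_2)$ is positive. The inverse maps
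$$U_+^{-1}(a,b)=(a+b,\,a),\qquad U_-^{-1}(a,b)=(a,\,a+b)$$
send positive pairs to positive pairs whose first entry is larger or smaller than the second, respectively. Going backwards, each pair $U_{s_{i-1}}\cdots U_{s_1}(x_1,x_2)$ is positive, and the difference of its entries has sign $s_i$. By forward induction, the recursion visits exactly these pairs. ∎

**Proposition 17.** *For every fixed $k\ge2$ and $n=2^k$, Depth Reduction for bias-free networks is $\oplus\mathsf P$-hard.*

*Proof.* Given an instance $\varphi$ of Even-SAT, put $\Gamma=\min\{a_m,b_m,x_3,\dots,x_n\}$. Lemmas 15 and 16 give
$$\sigma(\min\{\Gamma,\Phi(y)\})=\sum_{s\models\varphi}\beta\bigl(U_s(x_1,x_2),x_3,\dots,x_n\bigr).$$
A bias-free integral network for the left side can be built in polynomial time. Each summand on the right has parity one. Theorem 4(1) completes the reduction. ∎

Biases let us place exponentially many such instances at different points. For $\ell\ge1$, put
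$$t_0=x_n,\qquad t_i=|t_{i-1}|-2^{\ell-i+1}\quad(i=1,\dots,\ell).$$

**Lemma 18.** *There are numbers $c_u$, for $u\in\{\pm1\}^\ell$, with the following property. We have $|x_n-c_u|\le1$ if and only if $|t_\ell|\le1$ and $\operatorname{sign}(t_0,\dots,t_{\ell-1})=u$. In that case, $|t_\ell|=|x_n-c_u|$ and $|t_0|,\dots,|t_{\ell-1}|\ge1$. In particular, the intervals $[c_u-1,c_u+1]$ are pairwise disjoint.*

We defer the short proof to the appendix. The role of $\beta$ is now played by
$$\gamma(x)=\sigma\bigl(\min\{x_1,\dots,x_{n-1},1-|x_n|\}\bigr).$$

**Lemma 19.** *The local function $\gamma_z$ has parity one exactly when $z=\pm e_n$.*

*Proof.* Write $\gamma=\max\{0,M\}-M$, where
$$M=\max\{-x_1,\dots,-x_{n-1},\;x_n-1,\;-x_n-1\}.$$
The local function of a maximum is the support function of the convex hull of the gradients of its maximal arguments. It has parity zero unless at least $n+1$ arguments are maximal.

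For $M$, this requires all arguments to be maximal. The resulting simplex $\operatorname{conv}\{-e_1,\dots,-e_{n-1},e_n,-e_n\}$ has normalized volume two. So every local function of $M$ has parity zero.

In $\max\{0,M\}$, the last two arguments cannot both be maximal, because their sum is $-2$. Hence $n+1$ arguments are maximal exactly when $x_1=\dots=x_{n-1}=0$ and $x_n=\pm1$. At both points the resulting simplex is unimodular. ∎

**Proposition 20.** *For every fixed $k\ge2$ and $n=2^k$, Depth Reduction is $\mathsf{coNP}^{\oplus\mathsf P}$-hard.*

*Proof.* Let $\varphi(u,s)$ be an instance of ∀Even-SAT, with $u\in\{\pm1\}^\ell$ and $s\in\{\pm1\}^m$. Put
$$\Gamma=\min\{a_m,b_m,x_3,\dots,x_{n-1},1-|t_\ell|\},\qquad F=\sigma\bigl(\min\{\Gamma,\Phi(t_0,\dots,t_{\ell-1},y)\}\bigr).$$
An integral network for $F$ can be built in polynomial time.

We have $\Gamma\le1$. By Lemmas 16 and 18, every argument of $\Phi$ thus has absolute value at least $\Gamma$ wherever $\Gamma>0$. These two lemmas and Lemma 15 give
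$$F(x)=\sum_{(u,s)\models\varphi}\gamma\bigl(U_s(x_1,x_2),x_3,\dots,x_{n-1},x_n-c_u\bigr).$$
By Lemma 19 and unimodular invariance, the summand for $(u,s)$ has local parity one exactly at the two points $(c_u\pm1)e_n$. Different $u$ give different points.

So the local parity of $F$ at $(c_u\pm1)e_n$ is the number of $s$ satisfying $\varphi(u,s)$, modulo two. At all other points it is zero. By Theorem 4(2), $F\in\mathrm{ReLU}^{\mathbb Z}_n(k)$ if and only if $\varphi$ is a yes-instance. ∎

*Proof of Theorem 1.* If $n<2^k$, each maximum in Lemma 10 has at most $n+1\le2^k$ arguments. This gives part 1. Part 2 combines Propositions 14, 17 and 20. For part 3, add unused inputs to the network. The answer does not change, because these inputs can be set to zero in any shallower equivalent. ∎

*Proof of Corollary 2.* If the stated problem lies in the polynomial hierarchy, then so does all of $\oplus\mathsf P$, by Theorem 1. Toda (1991) showed that this inclusion makes the hierarchy collapse. ∎

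## A Additional Proofs

*Proof of Lemma 7.* Since $n$ is a power of two, $\binom nj$ is even for $0<j<n$. We have
$$\operatorname{Vol}(P+Q)=\sum_{j=0}^n\binom njV_j,$$
where $V_j$ is $n!$ times the mixed volume of $j$ copies of $P$ and $n-j$ copies of $Q$. For lattice polytopes these numbers are integers (see, for example, Bernstein, 1975). Since $V_0=\operatorname{Vol}(Q)$ and $V_n=\operatorname{Vol}(P)$, the first claim follows.

By Ehrhart's theorem (Beck and Robins, 2007, Chapter 3), the function $L(j)=|jP\cap\mathbb Z^n|$ on the nonnegative integers is a polynomial of degree at most $n$. It satisfies $L(0)=1$, and its coefficient of $j^n$ is $\operatorname{Vol}(P)/n!$. Taking the $n$-th finite difference gives
$$\operatorname{Vol}(P)=\sum_{j=0}^n(-1)^{n-j}\binom njL(j).$$
Modulo two, the right side is $L(0)+L(n)$. ∎

*Proof of Lemma 8.* We assign a pair of lattice polytopes to every value computed in the network. The input $x_i$ receives $(\{e_i\},\{0\})$. If $f_j$ has the pair $(P_j,Q_j)$, then the integer combination $\sum_jw_jf_j$ receives
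$$\Bigl(\sum_j\bigl(\sigma(w_j)P_j+\sigma(-w_j)Q_j\bigr),\ \ \sum_j\bigl(\sigma(w_j)Q_j+\sigma(-w_j)P_j\bigr)\Bigr).$$
If $f$ has the pair $(P,Q)$, then $\sigma(f)$ receives $(\operatorname{conv}(P\cup Q),Q)$. By induction, each value is the difference of the support functions of its pair.

Each layer multiplies the bound on the coordinates by at most the sum of its absolute weights. So the final bound has polynomial bit length.

Given a rational objective, one pass through the network finds a maximizing lattice point in each of these polytopes. For a Minkowski sum we add the scaled maximizers, and for a convex hull we take the better of the two. For rational polytopes with a known bound on the bit length of their vertices, polynomial-time linear optimization gives polynomial-time separation (Grötschel et al., 1988, Theorem 6.4.9). This provides the membership test. ∎

*Proof of Lemma 10.* Maxima of affine functions with integral gradients are closed under addition and under taking maxima. Also, $\sigma(g-h)=\max\{g,h\}-h$. So every integral network computes a difference of two such maxima.

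Consider a maximum of affine functions $L_1,\dots,L_r$ whose gradients are affinely dependent. There are disjoint nonempty index sets $I,J$ and convex combinations $\sum_{i\in I}\lambda_iL_i$ and $\sum_{j\in J}\mu_jL_j$ with the same gradient. They differ by a constant, so we may assume that the first is at most the second. With $M=\max_{i\notin I}L_i$, it follows that $\min_{i\in I}L_i\le M$ everywhere. Therefore
$$\sum_{T\subseteq I}(-1)^{|T|}\max\bigl(\{M\}\cup\{L_i:i\in T\}\bigr)=0.$$
To see this at a given point, choose $i\in I$ with $L_i\le M$ there, and pair the sets $T$ that differ only in $i$.

The term $T=I$ is the original maximum, and all other terms have fewer arguments. Induction on $r$ finishes the proof. ∎

*Proof of Lemma 18.* Fix $u$, and define $t'_0=x_n$ and $t'_i=u_it'_{i-1}-2^{\ell-i+1}$. Then $t'_\ell=\pm(x_n-c_u)$ for a constant $c_u$. If $\operatorname{sign}(t_0,\dots,t_{\ell-1})=u$, then $t_i=t'_i$ for all $i$, so $|t_\ell|=|x_n-c_u|$.

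Conversely, suppose $|t'_\ell|\le1$. Whenever $|t'_i|\le2^{\ell-i+1}-1$, we have
$$1\le u_it'_{i-1}=t'_i+2^{\ell-i+1}\le2^{\ell-i+2}-1.$$
Backward induction from $i=\ell$ shows that $u_it'_{i-1}\ge1$ for every $i$. Forward induction then gives $t_i=t'_i$, and with it the stated signs and bounds. Each $x_n$ has only one sign pattern, so the intervals are disjoint. ∎
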